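# Oracle Bounds for Stein's Risk Minimization with Arbitrary Shrinkage Directions and Symmetry Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein's risk-minimization estimator of a normal mean matrix takes its shrinkage directions from the data and tries to find the best coefficients along them. This paper determines how well that can be done for an $n$-dimensional normal mean $\theta$ with identity covariance, when $k$ directions are chosen by an arbitrary known measurable rule.

For every such rule there is an estimator whose risk exceeds the expected loss of the best coefficients in hindsight by at most $3k^{1/2}n^{3/4}$, at every $\theta$. The proof is not constructive. For some rules an excess of order $k^{1/3}n^{2/3}$ is unavoidable. If the excess is averaged over the means $e^t\theta$, $0\le t\le1$, its optimal worst-case order is exactly $\sqrt{kn}$.

For every compact group of orthogonal transformations with a $k$-dimensional orbit space, we also give an explicit generalized Bayes version of Stein's estimator. Its excess risk over the best equivariant estimator, averaged over $e^t\theta$ for $0\le t\le T$, is at most $k+k\{\frac12\log(n/k)+4\}/T$ for every $\theta$. The leading term $k$ is optimal.

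*Key words and phrases:* Decision theory, equivariance, estimation after selection, generalized Bayes estimator, oracle inequality, posterior covariance, quadratic loss, Stein estimator.

## 1 Introduction

Let $X$ be a $p\times m$ matrix, $p\le m$, with independent normal entries of variance one and mean matrix $\Theta$. The mean is to be estimated under the squared Frobenius norm. Write the singular value decomposition as $X=\sum_i l_iu_iv_i^t$, and put $\lambda_i=l_i^2$. Stein (1973) looked for a good estimator of the form

$$
\delta=X-\sum_{i=1}^p\phi_i\,l_iu_iv_i^t. \tag{1.1}
$$

He removed the derivative terms from the unbiased estimate of its risk and minimized the remainder, which gives

$$
\phi_i^{RM}=\frac{m-p-1}{\lambda_i}+2\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}. \tag{1.2}
$$

Isotonic regression of these values yields the risk-minimization (RM) estimator. Kubokawa and Tsukuma (2008) proved that it is minimax for $p=2,3$ when $m\ge2p$. In their simulations its positive part was usually the best of the procedures compared.

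Minimaxity says that nothing is lost relative to $X$. Risk minimization has a further purpose, which is to do nearly as well as the best coefficients. The best coefficients in (1.1) are determined by the projection of $\Theta$ on the span of the $u_iv_i^t$. Thus (1.2) amounts to an estimate of this projection, and the isotonization is a Euclidean projection of that estimate on a convex set. The difficulty is that the span is computed from the same data. It arises equally for selected variables, principal axes of tensors and learned features.

To state the general problem, identify matrices with vectors and write

$$
X=\theta+Z,\qquad Z\sim\mathcal N_n(0,I_n),\qquad R(\delta,\theta)=E_\theta\|\delta(X)-\theta\|^2 .
$$

A *rule of rank $k$* is a Borel map $x\mapsto P(x)$ into the orthogonal projections of $\mathbb R^n$, with rank at most $k$ almost everywhere. The rule is known, and no continuity is assumed. For an estimator $\hat\theta$, let

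$$
\rho(\hat\theta,\theta)=E_\theta\|P(X)\{\hat\theta(X)-\theta\}\|^2 .
$$

A *class parallel to $P$* assigns to each $x$ a nonempty closed convex subset $\mathcal C(x)$ of a translate of the range of $P(x)$. We write $\Pi_x$ for the nearest-point map onto $\mathcal C(x)$, and assume that $(x,y)\mapsto\Pi_x y$ is Borel. The oracle which picks the best member of the class in hindsight has risk

$$
R^\circ(\theta)=E_\theta\min_{a\in\mathcal C(X)}\|a-\theta\|^2 .
$$

Lemma 3.1 below gives

$$
0\le R(\Pi_X\hat\theta,\theta)-R^\circ(\theta)\le\rho(\hat\theta,\theta), \tag{1.3}
$$

with equality on the right when $\mathcal C(x)$ is the whole translate. Hence $\rho$ measures the cost of risk minimization. If $P$ is constant, then $\hat\theta=X$ has $\rho\le k$. If $P(x)$ projects on the line through $x$, then the same estimator has $\rho=n$ at $\theta=0$.

Earlier oracle results use special structure. For singular value shrinkage, Gavish and Donoho (2017) obtained the asymptotically optimal rule for signals of fixed rank. Troiani et al. (2022) and Pourkamali and Macris (2024) studied high-dimensional limits with growing rank. Optimal finite-sample bounds are available for affine estimators (Bellec (2018), Peng (2026)). Bellec and Zhang (2021) treated selection by unbiased risk estimates among finitely many Lipschitz estimators. Berk et al. (2013) allowed arbitrary model selection but kept the least squares estimate, and their worst-case confidence intervals have length of order $\sqrt n$.

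The aim of this paper is to bound the cost of risk minimization with no structural assumption on the directions, and then to find how far symmetry reduces it. Exact minimaxity is not considered. Section 2 states the results and Section 3 proves them. Section 4 applies them to matrices, tensors and estimation after selection.

## 2 Oracle bounds for risk minimization

Throughout, $1\le k\le n$, and $c$ denotes a positive absolute constant. The first result holds at every mean.

**Theorem 2.1** *For every rule $P$ of rank $k$, there exists an estimator $\hat\theta$ such that*

$$
\rho(\hat\theta,\theta)\le3k^{1/2}n^{3/4}\qquad\text{for all }\theta\in\mathbb R^n .
$$

*Consequently $R(\Pi_X\hat\theta,\theta)\le R^\circ(\theta)+3k^{1/2}n^{3/4}$ for all $\theta$ and all classes parallel to $P$.*

The risk of $X$ is $n$. Hence the hindsight oracle can be matched to first order whenever $k=o(\sqrt n)$, however the directions are chosen. The estimator is obtained by a minimax argument and depends on $P$.

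If the dependence of the directions on the data were harmless, the cost would be of order $k$. It can be much larger, even for one direction.

**Theorem 2.2** *For all $k$ and $n$, there exists a rule of rank $k$ such that every estimator satisfies*

$$
\sup_\theta\rho(\hat\theta,\theta)\ge c\,k^{1/3}n^{2/3}.
$$

The exponents in Theorems 2.1 and 2.2 do not match, and we have not closed this gap. The exact order can be found once the signal strength is averaged over a bounded range.

**Theorem 2.3** *For $n\ge2$,*

$$
c\sqrt{kn}\le\sup_P\ \inf_{\hat\theta}\ \sup_\theta\int_0^1\rho(\hat\theta,e^t\theta)\,dt\le11\sqrt{kn},
$$

*where $P$ ranges over the rules of rank $k$.*

The estimator here does not know $t$, and $\theta$ is arbitrary. Since $\rho\ge0$, the upper bound implies that the set of $t\in[0,1]$ with $\rho(\hat\theta,e^t\theta)>\varepsilon n$ has length at most $11\varepsilon^{-1}\sqrt{k/n}$. In this averaged sense, the cost is $o(n)$ for all rules if and only if $k=o(n)$.

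Stein's directions come from a symmetry group, and for such directions more can be said. Let $\mathcal G$ be any compact group of orthogonal transformations of $\mathbb R^n$, and let $n-k$ be the largest dimension of an orbit. Put

$$
R^*(\theta)=\inf\{R(\delta,\theta):\ \delta(gx)=g\delta(x)\text{ for all }g\in\mathcal G\text{ and all }x\}.
$$

The estimator attaining this infimum depends on the unknown orbit of $\theta$.

Equip the orbit space $\mathbb R^n/\mathcal G$ with the distance $d(\theta,y)=\min_g\|\theta-gy\|$. Let $\nu_{\mathcal G}$ be the improper prior which draws an orbit from $k$-dimensional Hausdorff measure and then a uniform point on that orbit. With $\varphi$ the standard normal density, its generalized Bayes estimator is

$$
\delta^B(x)=\frac{\int y\,\varphi(x-y)\,\nu_{\mathcal G}(dy)}{\int\varphi(x-y)\,\nu_{\mathcal G}(dy)} .
$$

This estimator is equivariant, so its risk is at least $R^*$.

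**Theorem 2.4** *Let $\mathcal G$ be any compact group of orthogonal transformations, with orbit space of dimension $k$.*

(1) *For every $\theta\in\mathbb R^n$ and $T>0$,*

$$
\frac1T\int_0^T\{R(\delta^B,e^t\theta)-R^*(e^t\theta)\}\,dt\le k+\frac kT\Big(\frac12\log\frac nk+4\Big).
$$

*Moreover, $R(\delta^B,0)=k$.*

(2) *For every estimator $\delta$, equivariant or not, and every $T>0$,*

$$
\sup_\theta\frac1T\int_0^T\{R(\delta,e^t\theta)-R^*(e^t\theta)\}\,dt\ge k .
$$

Thus, on long stretches of a ray, the minimax cost of not knowing the orbit is the dimension of the orbit space. Section 4 explains how $\delta^B$ is related to (1.2).

## 3 Proofs of the oracle bounds

For a compactly supported prior $\nu$, let $\vartheta\sim\nu$ be independent of $Z$, and put

$$
X=\vartheta+Z,\qquad\mu(x)=E[\vartheta\mid X=x],\qquad A(x)=\mathrm{Cov}(\vartheta\mid X=x).
$$

The derivatives of $\mu$ are posterior cumulants, so they are bounded, and its Jacobian is $A$. Write $\rho(\hat\theta,\nu)=\int\rho(\hat\theta,\theta)\nu(d\theta)$. Conditioning on $X$ gives

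$$
\rho(\hat\theta,\nu)\ge\rho(\mu,\nu)=E\,\mathrm{tr}\{P(X)A(X)\}. \tag{3.1}
$$

### 3.1 Preliminary lemmas

**Lemma 3.1** *For a class parallel to $P$ and all $x,y,\theta$,*

$$
\|\Pi_xy-\theta\|^2-\|\Pi_x\theta-\theta\|^2\le\|P(x)(y-\theta)\|^2 .
$$

**Proof.** Put $w=\Pi_xy-\Pi_x\theta$. This vector lies in the range of $P(x)$, and convexity gives $\langle w,\Pi_xy-y\rangle\le0$. The left side equals

$$
2\langle w,\Pi_xy-\theta\rangle-\|w\|^2\le2\langle w,P(x)(y-\theta)\rangle-\|w\|^2\le\|P(x)(y-\theta)\|^2.\qquad\blacksquare
$$

The next lemma is a version of the classical minimax theorem.

**Lemma 3.2** *Let $\mathcal M$ be a family of compactly supported priors which contains the point mass at $0$. Suppose that $E\,\mathrm{tr}\{P(X)A(X)\}\le B$ for every finite mixture of members of $\mathcal M$. Then some estimator satisfies $\rho(\hat\theta,\nu)\le B$ for all $\nu\in\mathcal M$.*

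**Proof.** Let $\mathcal H$ be the Hilbert space of $h\in L^2(\varphi;\mathbb R^n)$ with $P(x)h(x)=h(x)$ almost everywhere. The map $h\mapsto\rho(h,\nu)\in[0,\infty]$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence the sets

$$
K_{\nu,\varepsilon}=\{h\in\mathcal H:\rho(h,\nu)\le B+\varepsilon\},\qquad\varepsilon>0,
$$

are weakly closed. For the point mass at $0$ they are balls, and so weakly compact. It suffices to prove the finite intersection property.

Fix $\nu_1,\dots,\nu_r$ and $\varepsilon$. Let $S$ consist of the $y\in\mathbb R^r$ for which some $h\in\mathcal H$ has $\rho(h,\nu_i)\le y_i$ for all $i$. This set is nonempty, convex and closed under increasing any coordinate.

Suppose that $(B+\varepsilon,\dots,B+\varepsilon)\notin S$. Separation gives a probability vector $w$ with $\sum w_iy_i\ge B+\varepsilon$ on $S$. Let $\mu$ be the posterior mean for $\sum w_i\nu_i$. The function $h=P\mu$ is bounded, so its vector of risks belongs to $S$. By (3.1), $\sum w_i\rho(h,\nu_i)\le B$, a contradiction. ∎

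The quantity $E\,\mathrm{tr}A^2$ is known to govern the derivative of the Bayes risk with respect to the noise level; see Guo et al. (2011). Eldan (2020) used this type of relation to control posterior covariances on average over noise levels. We need bounds at one fixed noise level. Let

$$
\omega(t)=\tfrac12\cos^2(\pi t/4),\qquad|t|\le2 .
$$

This probability density has Fisher information $\pi^2/4$, and $\omega\ge1/4$ on $[0,1]$.

**Lemma 3.3** (1) *Every compactly supported prior satisfies $E\,\mathrm{tr}A(X)^2\le5n^{3/2}$.*

(2) *Suppose that $\vartheta=e^\tau\vartheta_0$, where $\vartheta_0$ is bounded and $\tau$ is independent of it with density $\omega$. Then $E\,\mathrm{tr}A(X)^2\le7n$.*

**Proof.** Let $\ell=\|\mu(\vartheta+Z)-\vartheta\|^2$. Since $\mu(X)-\vartheta=Z-E[Z\mid X]$,

$$
E\ell=E\,\mathrm{tr}A\le n,\qquad E\ell^2\le16E\|Z\|^4\le48n^2 .
$$

For (1), the Laplacian of $\ell$ in $Z$ is

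$$
2\,\mathrm{tr}A(X)^2+2\langle\mu(X)-\vartheta,\Delta\mu(X)\rangle .
$$

The second term has conditional mean zero given $X$. Two Gaussian integrations by parts therefore give

$$
2E\,\mathrm{tr}A^2=E[(\|Z\|^2-n)\ell]\le(2n\cdot48n^2)^{1/2}\le10n^{3/2}.
$$

For (2), differentiate $\ell$ in $\tau$ with $\vartheta_0$ and $Z$ fixed:

$$
\partial_\tau\ell=2\{\mu(X)-\vartheta\}^t\{A(X)-I_n\}\vartheta .
$$

Its conditional mean given $X$ is $2\,\mathrm{tr}A-2\,\mathrm{tr}A^2$. Since $\omega$ vanishes at $\pm2$, integration by parts gives $E\partial_\tau\ell=-E[\ell\,\omega'(\tau)/\omega(\tau)]$. Hence

$$
E\,\mathrm{tr}A^2\le n+\frac12\cdot\frac\pi2\sqrt{48}\,n\le7n.\qquad\blacksquare
$$

For the lower bounds we need a prior whose posterior is often divided between two distant parts. We use random points at the critical density of Poltyrev (1994), together with a uniform background. Elder (2016) used error-correcting codes for a related purpose in adaptive data analysis.

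**Lemma 3.4** *There is an absolute constant $c_1>0$ with the following property. For each integer $b\ge1$ there is a random compactly supported prior on $\mathbb R^b$ such that, when it is dilated by $e^s$ with $0\le s\le b^{-1/2}$,*

$$
\Pr\{\lambda_{\max}(A(X))\ge b/64\}\ge c_1b^{-1/2}.
$$

*Here $A$ is computed from the realized prior, and the probability includes the choice of the prior.*

**Proof.** Put $\gamma=(2\pi)^{-b/2}e^{-(b+2)/2}$. Take a large cube $Q$ centered at the origin for which $N=\gamma\,\mathrm{vol}(Q)$ is an integer. Draw $N$ independent uniform points in $Q$. The prior is the equal mixture of their empirical distribution and the uniform distribution on $Q$.

After dilation, the points $y_1,\dots,y_N$ are uniform on $Q_s=e^sQ$, and the prior is proportional to

$$
\sum_{j=1}^N(\text{unit mass at }y_j)+\gamma_s1_{Q_s}(y)\,dy,\qquad\gamma_s=\gamma e^{-bs}.
$$

With probability $1/2$ the mean is one of the points. By symmetry we may then take it to be $y_1$. Consider the events

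- (a) $b+2bs\le\|Z\|^2\le b+2bs+2$, that is, $\gamma_s\le\varphi(Z)\le e\gamma_s$;
- (b) the ball with center $X$ and radius $2\sqrt b$ lies in $Q_s$;
- (c) $\sum_{j\ge2}\varphi(X-y_j)\le2\gamma_s$.

Let $f_b$ be the $\chi_b^2$ density. Stirling's formula gives $f_b(b)\ge cb^{-1/2}$. For $b\le z\le b+4\sqrt b$,

$$
f_b(z)/f_b(b)\ge(b/z)\exp\{-(z-b)^2/(4b)\}\ge e^{-4}/5 .
$$

Thus (a) has probability at least a constant times $b^{-1/2}$.

On (a) we have $\|Z\|\le\sqrt{5b}$. If $Q$ is large enough, (b) then has conditional probability at least $1/2$ given $Z$, for all $s\ge0$. Given $(y_1,Z)$, the sum in (c) has mean at most $\gamma_s$. So (c) has conditional probability at least $1/2$.

Suppose that all three events occur. The total unnormalized posterior mass is at most

$$
\varphi(Z)+3\gamma_s\le\min\{4\varphi(Z),6\gamma_s\}.
$$

The point $y_1$ therefore has posterior probability at least $1/4$. The half-ball

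$$
\{y:\|y-X\|\le2\sqrt b,\ \langle Z,y-X\rangle\ge0\}
$$

has mass at least $3/8$ under $\varphi(X-y)\,dy$, and so posterior probability at least $1/16$. The function $y\mapsto\langle Z,y-X\rangle/\|Z\|$ is nonnegative on this half-ball and equals $-\|Z\|$ at $y_1$. Its posterior variance is thus at least $\|Z\|^2/64\ge b/64$. ∎

Taking $b=n$ shows that the order $n^{3/2}$ in Lemma 3.3(1) cannot be improved.

### 3.2 Proof of Theorem 2.1

By the Cauchy–Schwarz inequality,

$$
E\,\mathrm{tr}\{P(X)A(X)\}\le\{k\,E\,\mathrm{tr}A(X)^2\}^{1/2}. \tag{3.2}
$$

Lemma 3.3(1) bounds the right side by $3k^{1/2}n^{3/4}$. Apply Lemma 3.2 to the family of all point masses. The second assertion follows from (1.3). ∎

### 3.3 Proof of Theorem 2.2

Let $b=\lfloor(n/k)^{2/3}\rfloor$. Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ coordinates, and set any remaining coordinates of the mean to zero. Use the product of independent copies of the prior in Lemma 3.4, with $s=0$. The posterior covariance is then block diagonal.

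Let $W$ count the blocks whose largest eigenvalue is at least $b/64$. It is a sum of independent indicators, and

$$
EW\ge\frac n{2b}\,c_1b^{-1/2}\ge c_1k/2 .
$$

Denote by $S_k(A)$ the sum of the $k$ largest eigenvalues of $A$. We have $\min(W,k)\ge k\{1-(1-1/k)^W\}$, and independence gives $E(1-1/k)^W\le e^{-EW/k}$. Hence

$$
ES_k(A(X))\ge\frac b{64}E\min(W,k)\ge\frac{bk}{64}\big(1-e^{-EW/k}\big). \tag{3.3}
$$

The right side is at least $ck^{1/3}n^{2/3}$. Fix a realization of the prior for which $ES_k(A(X))$ is at least this large. Let $P(x)$ be a Borel choice of projection on $k$ leading eigenvectors of $A(x)$. Then (3.1) proves the theorem. ∎

### 3.4 Proof of Theorem 2.3

For the upper bound, let $\mathcal M$ consist of the laws of $e^\tau\theta$ for $\theta\in\mathbb R^n$, where $\tau$ has density $\omega$. Lemma 3.3(2) applies to every finite mixture of these laws. By (3.2) and Lemma 3.2, some estimator satisfies

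$$
\int\rho(\hat\theta,e^t\theta)\,\omega(t)\,dt\le\sqrt{7kn}\qquad\text{for all }\theta .
$$

Since $\omega\ge1/4$ on $[0,1]$ and $4\sqrt7<11$, the upper bound follows.

For the lower bound, let $b=\lfloor(n/k)^{1/2}\rfloor$. Form $\lfloor(n-1)/b\rfloor\ge n/(4b)$ blocks among the first $n-1$ coordinates. On block $i$, use an independent copy of the prior in Lemma 3.4 dilated by $e^{-\xi_i}$. The $\xi_i$ are independent and uniform on $[-1,1]$, and they are part of the random choice of the prior. Set the unused coordinates to zero, and call the resulting vector $\vartheta'\in\mathbb R^{n-1}$.

Fix $t\in[0,1]$ and observe $X'=e^t\vartheta'+Z'$. Let $A_t(x')$ be the posterior covariance of $e^t\vartheta'$, extended by a zero last row and column. Each block has $0\le t-\xi_i\le b^{-1/2}$ with probability $1/(2\sqrt b)$. The count $W$ is again a sum of independent indicators, and now

$$
EW\ge\frac n{4b}\cdot\frac{c_1}{2b}\ge c_1k/8 .
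$$

Apply (3.3) and integrate over $t$. We can then fix a realization of the prior such that

$$
ES_k(A_\tau(X'))\ge c\sqrt{kn}, \tag{3.4}
$$

where now $\tau$ is uniform on $[0,1]$ and $X'=e^\tau\vartheta'+Z'$.

A rule may not depend on $\tau$, so we use the last coordinate to estimate it. Let the full mean be $e^\tau(\vartheta',H)$ for a constant $H>0$. Let $\hat\tau$ minimize $|X_n-e^tH|$ over $t\in[0,1]$, and let $P(X)$ project on $k$ leading eigenvectors of $A_{\hat\tau}(X')$. Conditioning on $(X,\tau)$ shows that every estimator satisfies

$$
\begin{aligned}
\sup_\theta\int_0^1\rho(\hat\theta,e^t\theta)\,dt
&\ge E\,\mathrm{tr}\{P(X)A_\tau(X')\}\\
&\ge ES_k(A_\tau(X'))-2kE\|A_\tau(X')-A_{\hat\tau}(X')\|_{\rm op}.
\end{aligned}
$$

As $H\to\infty$, $\hat\tau\to\tau$ almost surely. The matrix $A_t(x')$ is bounded, continuous in $t$ and independent of $H$, so the last term tends to zero. Together with (3.4), this completes the proof. ∎

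**Remark.** Both lower bounds persist if the estimator may leave the class. For the priors just used, take $\mathcal C(x)=\mu(x)+\mathrm{range}\,P(x)$. Every estimator has Bayes risk at least $E\,\mathrm{tr}A$, while the oracle has Bayes risk $E\,\mathrm{tr}A-E\,\mathrm{tr}(PA)$.

### 3.5 Proof of Theorem 2.4

We use one geometric fact. The space $\mathbb R^n/\mathcal G$ is a $k$-dimensional Alexandrov space of nonnegative curvature, so it satisfies the Bishop–Gromov inequality (Burago, Burago and Ivanov (2001), Chapter 10). That is, if $v_\theta(r)$ is the Hausdorff measure of the ball of radius $r$ about the orbit of $\theta$, then

$$
0<v_\theta(r)<\infty,\qquad v_\theta(r)/r^k\ \text{ is nonincreasing in }r>0. \tag{3.5}
$$

Dilations are similarities of the orbit space. Hence

$$
\nu_{\mathcal G}(aE)=a^k\nu_{\mathcal G}(E),\qquad a>0. \tag{3.6}
$$

With $dg$ denoting Haar probability measure, put

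$$
q(x)=\int\varphi(x-y)\,\nu_{\mathcal G}(dy),\qquad q_\theta(x)=\int\varphi(x-g\theta)\,dg .
$$

Then $\delta^B=x+\nabla\log q$. Define likewise $\delta^\theta=x+\nabla\log q_\theta$.

By (3.6), a centered ball of radius $r$ has prior mass $v_0(1)r^k$. Thus $q$ grows at most polynomially, and

$$
q(x)\ge v_0(1)(2\pi)^{-n/2}e^{-(\|x\|+1)^2/2}.
$$

It follows that $\varphi(x-y)/q(x)\le e^{-\|y\|^2/4}/v_0(1)$ whenever $\|y\|\ge4(\|x\|+1)$. So all posterior moments grow at most polynomially in $x$. This justifies the differentiations and integrations by parts below.

**Step 1: two risk identities.** The estimator $\delta^\theta$ is the posterior mean for the uniform prior on the orbit of $\theta$. Averaging over $\mathcal G$ therefore shows that every square integrable equivariant $u$ satisfies

$$
E_\theta\langle\delta^\theta(X)-\theta,u(X)\rangle=0. \tag{3.7}
$$

Hence $\delta^\theta$ attains $R^*(\theta)$, and

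$$
J(\theta):=R(\delta^B,\theta)-R^*(\theta)=E_\theta\|\delta^B-\delta^\theta\|^2 .
$$

By (3.6), $\int\varphi(x-ay)\,\nu_{\mathcal G}(dy)=a^{-k}q(x)$. Differentiation at $a=1$ shows that the posterior mean of $\|y\|^2-\langle y,x\rangle$ equals $k$. Since $\mathrm{div}\,\delta^B$ is the trace of the posterior covariance, this says that

$$
\mathrm{div}\,\delta^B(x)+\langle\delta^B(x),\delta^B(x)-x\rangle=k .
$$

Stein's identity now gives

$$
E_\theta\langle\delta^B,\delta^B-\theta\rangle=k. \tag{3.8}
$$

In particular $R(\delta^B,0)=k$.

**Step 2: the excess risk as a derivative.** Define

$$
D(\theta)=\int q_\theta\log\frac{q_\theta}q=E\log\frac{q_\theta(\theta+Z)}{q(\theta+Z)} .
$$

Differentiate the last expression along the ray through $\theta$. The derivative with respect to the subscript of $q_\theta$ is an invariant score function, so its expectation is zero. Using (3.7) and then (3.8),

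$$
\begin{aligned}
\frac d{dt}D(e^t\theta)\Big|_{t=0}
&=E_\theta\langle\theta,\delta^\theta-\delta^B\rangle
=E_\theta\langle\delta^\theta,\delta^\theta-\delta^B\rangle\\
&=J(\theta)-E_\theta\langle\delta^B,\delta^B-\delta^\theta\rangle=J(\theta)-k .
\end{aligned}
$$

Consequently

$$
\int_0^TJ(e^t\theta)\,dt=kT+D(e^T\theta)-D(\theta). \tag{3.9}
$$

This is a version, for homogeneous priors, of the relation between relative entropy and quadratic risk in George, Liang and Xu (2006) and Verdú (2010).

**Step 3: bounds on $D$.** If $d(\theta,y)\le r$, joint convexity bounds the relative entropy of $q_\theta$ with respect to $q_y$ by $r^2/2$. Restrict the integral defining $q$ to these orbits and use convexity again. With $r=\sqrt k$, this standard argument gives

$$
D(\theta)\le-\log v_\theta(\sqrt k)+k/2 .
$$

For $a\ge1$, (3.5) and (3.6) give $v_{a\theta}(r)=a^kv_\theta(r/a)\ge v_\theta(r)$. Therefore

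$$
D(e^T\theta)\le-\log v_\theta(\sqrt k)+k/2. \tag{3.10}
$$

For a lower bound, put $\alpha=k/\sqrt n$ and $F(x)=e^{-\alpha d(x,\theta)}$. Since $d(X,\theta)\le\|Z\|$, Jensen's inequality yields

$$
D(\theta)\ge E_\theta\log F(X)-\log\int Fq\ge-k-\log\int Fq .
$$

We have $d(y+Z,\theta)\ge d(y,\theta)-\|Z\|$. Gaussian concentration gives $Ee^{\alpha\|Z\|}\le e^{\alpha\sqrt n+\alpha^2/2}\le e^{3k/2}$. Hence, by (3.5),

$$
\begin{aligned}
\int Fq&\le e^{3k/2}\int_0^\infty\alpha e^{-\alpha r}v_\theta(r)\,dr\\
&\le e^{3k/2}v_\theta(\sqrt n)\int_0^\infty\alpha e^{-\alpha r}\{1+(r/\sqrt n)^k\}\,dr\\
&=e^{3k/2}v_\theta(\sqrt n)\,(1+k!/k^k).
\end{aligned}
$$

Thus $D(\theta)\ge-\log v_\theta(\sqrt n)-5k/2-\log2$. Combining this with (3.10) and (3.5),

$$
D(e^T\theta)-D(\theta)\le\log\frac{v_\theta(\sqrt n)}{v_\theta(\sqrt k)}+4k\le\frac k2\log\frac nk+4k .
$$

Part (1) follows from (3.9).

**Step 4: optimality.** Outside a proper algebraic subset, the orbit of $\theta_0$ is a compact smooth manifold of dimension $n-k$. Its nearest-point map $\Gamma$ is smooth on an invariant tubular neighborhood. The differential of $\Gamma$ at $\theta_0$ is the projection on the tangent space.

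Consider the equivariant estimator equal to $a\Gamma(X/a)$ when $X/a$ lies in this neighborhood, and to $X$ otherwise. At the mean $a\theta_0$, its error has norm at most $2\|Z\|$ and converges to the tangential component of $Z$ as $a\to\infty$. Hence

$$
\limsup_{a\to\infty}R^*(a\theta_0)\le n-k\qquad\text{for almost every }\theta_0 .
$$

Now let $\vartheta\sim\mathcal N_n(0,a^2I_n)$. For every estimator and every $t\ge0$, the normal Bayes risk gives $ER(\delta,e^t\vartheta)\ge na^2/(1+a^2)$. Since $R^*\le n$, the reverse Fatou lemma gives

$$
\limsup_{a\to\infty}\frac1T\int_0^TER^*(e^t\vartheta)\,dt\le n-k .
$$

Subtracting and letting $a\to\infty$ proves (2). ∎

## 4 Examples and remarks

**1. The mean matrix.** For the transformations $X\mapsto O_1XO_2$ with $O_1,O_2$ orthogonal, we have $n=pm$ and $k=p$. The orbit space is the cone of ordered singular values with its Euclidean metric. Thus $\nu_{\mathcal G}$ is flat in the singular values, and its Lebesgue density is proportional to

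$$
h(X)=\prod_il_i^{-(m-p)}\prod_{i<j}(l_i^2-l_j^2)^{-1}.
$$

The estimator $X+\nabla\log h(X)$ is (1.1)–(1.2) with $m-p$ in place of $m-p-1$. Our estimator is $X+\nabla\log(h*\varphi)(X)$. It removes the singularities of Stein's formula by Gaussian smoothing, where the RM estimator uses isotonization.

For every $p\le m$ and every $\Theta$, Theorem 2.4 gives

$$
\int_0^1\{R(\delta^B,e^t\Theta)-R^*(e^t\Theta)\}\,dt\le p\,\big(5+\tfrac12\log m\big).
$$

The risk at $\Theta=0$ is exactly $p$. For comparison, Kubokawa and Tsukuma (2008) report simulated risks $2.17$, $5.33$ and $9.37$ at zero for the positive-part RM estimator, when $(p,m)=(2,15)$, $(5,8)$ and $(10,15)$.

**2. Groups at a fixed mean.** Let $P(x)$ project on the normal space of the orbit through $x$. Its rank is $k$ almost everywhere. Its range contains $\delta^\theta(x)$, which is the gradient of an invariant function. Theorem 2.1 therefore gives, for every compact orthogonal group, an estimator with

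$$
R(\delta,\theta)\le R^*(\theta)+3k^{1/2}n^{3/4}\qquad\text{for all }\theta .
$$

**3. Tensors.** Let $X$ be a $p\times p\times p$ array. Take as directions the $3p$ rank-one terms in the singular value decompositions of its three unfoldings. Subtracting a linear combination of them from $X$ is an additive analogue of the shrinkage of Gerard and Hoff (2017). Theorem 2.1 matches the best combination in hindsight within $3\sqrt3\,p^{11/4}$ for every mean tensor, whereas $X$ has risk $p^3$.

**4. Estimation after selection.** Let $u(X)$ be a unit vector chosen by any known measurable rule. By Theorem 2.1 and Markov's inequality, the interval

$$
u(X)^t\hat\theta\ \pm\ (3/\beta)^{1/2}n^{3/8}
$$

covers $u(X)^t\theta$ with probability at least $1-\beta$ for every $\theta$. For fixed $\beta$, its length is of smaller order than the length $\sqrt n$ of Scheffé's interval.

**5. A computable procedure.** If the estimator may leave $\mathcal C(X)$, the order $\sqrt{kn}$ is attained by a rescaled form of the sample cloning of Nemirovski (2000). Assume that $x\in\mathcal C(x)$, so that $R^\circ\le n$. Put $\eta=\sqrt{k/n}$ and $a=\sqrt{1+\eta}$, and draw an independent $Y\sim\mathcal N_n(0,I_n)$. Then

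$$
X^+=(X+\sqrt\eta\,Y)/a,\qquad X^-=(X-Y/\sqrt\eta)/a
$$

are independent, with common mean $\theta/a$ and covariances $I_n$ and $I_n/\eta$. By Lemma 3.1, the estimator $\delta=a\,\Pi_{X^+}X^-$ satisfies

$$
R(\delta,\theta)\le R^\circ(\theta/a)+\eta n+2k/\eta .
$$

Shifting the interval of integration by $\log a\le\eta/2$ gives

$$
\int_0^1\{R(\delta,e^t\theta)-R^\circ(e^t\theta)\}\,dt\le4\sqrt{kn}\qquad\text{for all }\theta .
$$

Two questions remain open. One is the exact worst-case order at a fixed mean, which lies between $k^{1/3}n^{2/3}$ and $\min(n,k^{1/2}n^{3/4})$. The other is whether, for general groups, a bound of order $k\log(en/k)$ holds without averaging over $t$.
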